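\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}[section]
\def\T{^{\rm T}}
\def\E{\mathrm{E}}
\def\PP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\cN{\mathcal{N}}
\def\cM{\mathcal{M}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\tr}{trace}

\title{\bf Minimax subgroup-classifier learning in change-plane regressions with heavy-tailed errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper finds the minimax accuracy of subgroup-classifier learning in change-plane regression with $p$ baseline, $q$ grouping difference and $r$ grouping variables. The errors may be skewed and heteroscedastic, and need only a conditional moment of order $k\in(1,2]$. Let $\beta^*$ be the difference between the subgroups, let $\sigma$ bound $\|\beta^*\|$ and the error scale, and put $N=n(\|\beta^*\|/\sigma)^{k/(k-1)}$. When $n$ exceeds a constant multiple of $p+q$, the minimax error for the grouping parameter at confidence $1-e^{-t}$ is of order $\min\{1,(r+t)(N+q)/N^2\}$. It is attained without knowing $\|\beta^*\|$. For a difference of fixed size the rate is $(r+t)/n$, whereas the bound of Liu, Huang, Zhou and Zhang (2024) is slower than $\{(p+q+r)/n\}^{3/4}$. For weak differences the rate changes form at $N=q$, and below this point the subgroups may be learnable although their difference is not. The regression coefficients are estimated at the rate available when the subgroups are known, up to an exponentially small term, and a Bahadur representation is given.
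\end{abstract}

\noindent{\it Keywords:} Change plane; Heavy-tailed data; Minimax rate; Nonasymptotic deviation; Subgroup classifier; Weak signal.

\section{Introduction}

A treatment that helps one part of a population may do nothing for another, and the two parts are seldom labeled in advance. Change-plane regression describes this situation by letting the coefficients switch across an unknown hyperplane \citep{FSL,Li}. The hyperplane is hard to find when the outcome is heavy-tailed, when the subgroups differ only weakly, and when there are many covariates. This paper determines the joint cost of these three difficulties.

The data are $n$ independent copies of $(y,X,Z,U_1,U_2)$, where
\begin{equation}\label{model}
y=X\T\alpha^*+Z\T\beta^*\one(U_1+U_2\T\eta^*\ge0)+\epsilon ,
\end{equation}
$X\in\R^p$, $Z\in\R^q$, $U_1\in\R$, $U_2\in\R^{r-1}$ with $r\ge2$, and $\epsilon$ has conditional mean zero. In the terminology of \citet{Liu}, $\alpha^*$ is the {\it baseline parameter}, $\beta^*$ the {\it grouping difference parameter}, $\eta^*$ the {\it grouping parameter}, and the indicator is the {\it subgroup classifier}. The vector $\theta^*$ stacks $\alpha^*$ and $\beta^*$.

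\subsection{Robust subgroup-classifier learning}

\citet{Liu} minimized a Huber loss after smoothing the indicator with a bandwidth $h_0$, following the smoothing approach of \citet{SL}. They assumed that the error has finite variance and is independent of the covariates, and that $h_0\to0$ and $nh_0^2/(p+q+r)\to\infty$. For fixed $\|\beta^*\|$ and a suitably tuned loss, their Theorem~3 states that, with probability at least $1-21e^{-t}$,
\begin{equation}\label{old}
\|\hat\theta-\theta^*\|\lesssim\sqrt{\frac{p+q+r+t}{n}},\qquad
\|\hat\eta-\eta^*\|\lesssim\sqrt{\frac{h_0(p+q+r+t)}{n}} .
\end{equation}
Both bounds involve all three dimensions. The second is slower than $\{(p+q+r)/n\}^{3/4}$ for every permitted bandwidth.

Faster rates are known in narrower settings. In fixed dimensions, \citet{Kang} obtained the rate $n^{-1}$ and the limiting distribution for least squares, and \citet{Lee} treated a shrinking difference. For growing $r$, \citet{MBR} studied the model with $X=Z=1$, a fixed jump, and symmetric errors independent of the covariates. They obtained the rate $(r/n)\log(n/r)$ for Huber estimation and reported it as minimax under design conditions that differ from those used here. These results do not let $p$ and $q$ grow.

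\subsection{Weak differences spread over many covariates}

Work on related models shows that a partition can be easier to learn than the difference across it. \citet{Nd} established this for two-component Gaussian mixtures. For a change of size $b$ in the mean of a sequence of $q$-vectors with identity covariance, \citet{WS} located the change point to relative accuracy $q/(nb^2)^2$ in a weak-signal regime, by deleting the diagonal of a quadratic statistic.

The closest method is that of \citet{CL} for a change point in a heavy-tailed regression. They combined truncation, inner products across split samples, a data-driven projection and Lepski's method. In the notation of the abstract, their relative error for dense changes and isotropic covariates is of order $q^{1-k/4}(\log\log n)/N$. They allow heavy-tailed covariates and $q>n$, which are not covered here. In both change-point problems, however, the order of the observations is known and only a scalar has to be located.

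\subsection{Main contributions}

Suppose that the error has a conditional moment of order $k\in(1,2]$, and let $\sigma$ bound both its scale and $\|\beta^*\|$. Define
\begin{equation}\label{rate}
N=n\left(\frac{\|\beta^*\|}{\sigma}\right)^{k/(k-1)},\qquad
\rho(N)=\frac{r+t}{N}+\frac{q(r+t)}{N^2}.
\end{equation}

First, for $n\gtrsim p+q$, the minimax error for $\eta^*$ at confidence $1-e^{-t}$ is shown to be of order $\min\{1,\rho(N)\}$ (Theorems~\ref{t3} and~\ref{t4}). The upper and lower bounds agree in $n$, $q$, $r$, $t$ and $\|\beta^*\|$, with no logarithmic gap, and $p$ does not enter. When $\|\beta^*\|\asymp\sigma$, the second bound in \eqref{old} is replaced by $(r+t)/n$, even for skewed and heteroscedastic errors of infinite variance. In general, consistent estimation of the plane is possible exactly when $N/(r+\sqrt{qr})\to\infty$.

Second, $\theta^*$ is estimated at the rate $\sigma\{(p+q+t)/n\}^{(k-1)/k}$, up to a term that is exponentially small in $\rho(N)^{-2}$ (Theorems~\ref{t2} and~\ref{t3}). For a difference of fixed size, this removes $r$ from the first bound in \eqref{old} whenever $r=o(n/\sqrt{\log n})$.

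The main technical step is Lemma~\ref{l3}. It bounds each projection of a least squares fit to clipped responses in terms of the dimension of that projection, even when the number of regressors is proportional to $n$. This keeps $p$ out of the rate, and it gives tails light enough for a search over exponentially many planes.

\subsection{Notation and organization of paper}

Write $V=(X,Z,U_2)$, $d=p+q$, $B=\|\beta^*\|$, $k'=k/(k-1)$, and
\[
s_\eta=\one(U_1+U_2\T\eta\ge0),\quad s^*=s_{\eta^*},\quad W_\eta=(X\T,Z\T s_\eta)\T,\quad \bar W=(X\T,Z\T/2)\T .
\]
The Euclidean and operator norms are denoted by $\|\cdot\|$, and the $L^\ell$ norm of a random variable by $\|\cdot\|_\ell$. Let $\|x\|_{\psi_2}=\inf\{a>0:\E\exp(x^2/a^2)\le2\}$; for a random vector, take the supremum over unit projections. The symbol $Pf$ denotes the expectation of $f$ at a new observation, with all estimators held fixed, and $\Sigma_\eta=PW_\eta W_\eta\T$. Positive constants $c$ and $C$ may change between occurrences. They depend only on $k$ and on the constant $K$ in the assumptions.

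Section~\ref{s2} constructs the estimators and states their deviation bounds. Section~\ref{s3} gives the lower bounds, and Section~\ref{s4} concludes. All proofs are in the Supplementary Material at the end.

\section{Robust subgroup-classifier learning}\label{s2}

Robustness is obtained by clipping a centered response, as in \citet{FWZ}. As in adaptive Huber regression \citep{SZF}, the clipping level trades bias against robustness.

\begin{defi}
The Huber score at level $\tau>0$ is $\psi_\tau(x)=\mathrm{sgn}(x)\min\{|x|,\tau\}$.
\end{defi}

\subsection{Robust estimation}

The procedure uses the numbers $K$, $k$ and $\sigma$ of Section~\ref{s22}. It also uses positive constants $C_0$, $\lambda$ and $\kappa$, which depend only on $(K,k)$ and are fixed in the proofs. Let $\Theta=\{\eta\in\R^{r-1}:\|\eta\|\le K\}$, and let $\cN_h$ be a maximal $h$-separated subset of $\Theta$. Split the data into five folds of size $m=\lfloor n/5\rfloor$, with empirical measures $\PP_0,\dots,\PP_4$, and put $\hat\Sigma_{j,\eta}=\PP_jW_\eta W_\eta\T$. An estimator that is undefined, because a matrix is singular or a set is empty, is set to zero.

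\medskip\noindent{\it Step 1 (centering).} In the spirit of \citet{Ro}, let $\check\alpha$ minimize $\PP_0\one(|y-X\T\alpha|>C_0\sigma)$ over $\alpha$. Put $\tilde y=\psi_\tau(y-X\T\check\alpha)$.

\medskip\noindent{\it Step 2 (pilot plane).} Let $\cM=\{\eta\in\cN_\kappa:\hat\Sigma_{0,\eta}\succeq2\lambda I\}$. For $\eta\in\cM$ and $j=1,2$, let $\hat\theta_{j,\eta}=\hat\Sigma_{j,\eta}^{-1}\PP_jW_\eta\tilde y$, and call its last $q$ coordinates $\hat\beta_{j,\eta}$. With $\hat\Omega_\eta$ the Schur complement of the $X$ block of $\hat\Sigma_{0,\eta}$, choose
\[
\tilde\eta\in\argmax_{\eta\in\cM}\ \hat\beta_{1,\eta}\T\hat\Omega_\eta\hat\beta_{2,\eta}.
\]

\noindent{\it Step 3 (refinement).} Choose
\begin{equation}\label{crit}
\hat\eta_{\tau,h}\in\argmax_{\eta\in\cN_h}\PP_3(gs_\eta),\qquad
g=(Z\T\hat\beta_{1,\tilde\eta})(\tilde y-\bar W\T\hat\theta_{2,\tilde\eta}).
\end{equation}

\noindent{\it Step 4 (coefficients).} Let $W_\eta^\dagger=W_\eta\one\{|U_1+U_2\T\eta|\ge1/(4K)\}$. Given an estimator $\hat\eta$ computed from folds 0--3, put $\tau_*=\sigma\{m/(d+t)\}^{1/k}$, $\hat\Sigma=\PP_4W_{\hat\eta}^\dagger(W_{\hat\eta}^\dagger)\T$, and
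\[
\hat\theta=(\check\alpha\T,0\T)\T+\hat\Sigma^{-1}\PP_4W_{\hat\eta}^\dagger\psi_{\tau_*}(y-X\T\check\alpha).
\]

If the two fits in Step 2 were equal, Steps 2 and 3 would use least squares criteria. Taking them from independent folds removes the square of their noise, as in the statistics of \citet{WS} and \citet{CL}. Searching a net whose mesh matches the target accuracy is a classical device; see \citet{Bi}. Step 4 discards the observations near the fitted plane, where nearly all classification mistakes occur.

\subsection{Nonasymptotic properties}\label{s22}

The following conditions involve numbers $K\ge1$, $k\in(1,2]$ and $\sigma>0$.
\begin{enumerate}[({A}1)]
\item The norms $\|X\|_{\psi_2}$, $\|Z\|_{\psi_2}$, $\|U_2\|_{\psi_2}$ and $\|\eta^*\|$ are at most $K$.
\item $\E(\epsilon\mid U_1,V)=0$ and $\E(|\epsilon|^k\mid U_1,V)\le\varsigma(V)^k$, where $\varsigma\ge0$ and $\|\varsigma(V)\|_{\psi_2}\le K\sigma$. Also, $0<B\le\sigma$.
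\item Given $V$, the variable $\bar\omega=U_1+U_2\T\eta^*$ has a density satisfying
\[
f_0(V)\one(|w|\le1/K)\le f(w\mid V)\le K ,
\]
where $f_0\ge0$ and, for all unit vectors $v_1,v_2,v_3$,
\[
P\{f_0(X\T v_1)^2\}\ge1/K,\qquad P\{f_0(Z\T v_2)^2(U_2\T v_3)^2\}\ge1/K .
\]
\end{enumerate}

\begin{remark}
Intercepts, dependent covariates and $X=Z$ are allowed. The error law may depend on all covariates, and $B\le\sigma$ can be arranged by enlarging $\sigma$. Assumption (A3) follows from (A1) and (A4) of \citet{Liu}: their bounds on the density and its derivative give a constant $f_0$, and their conditional eigenvalue bounds then give the two inequalities. Reading their (A1) as sub-Gaussianity of the covariates, the only additional requirement here is that the bounds $K$ and $\sigma$ be known, including the bounds on $\|\eta^*\|$ and $B$.
\end{remark}

\begin{thm}\label{t1}
Under (A1)--(A3), there are constants $C_1,C_2\ge1$, depending only on $(K,k)$, with the following property. Let $t\ge1$ and $N_\tau=nB/\tau$. If
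\[
n\ge C_1(p+q),\qquad \tau\ge C_1\sigma(\sigma/B)^{1/(k-1)},\qquad C_1\frac{(r+t)(N_\tau+q)}{N_\tau^2}\le h\le1,
\]
then $\|\hat\eta_{\tau,h}-\eta^*\|\le C_2h$ with probability at least $1-e^{-t}$.
\end{thm}

The condition on $\tau$ makes the clipping bias a small fraction of $B$. Such a bias does not move the population maximizer in \eqref{crit}, so it need not vanish as $n$ grows. For the smallest permitted $\tau$, one has $N_\tau=N/C_1$. The next theorem concerns the coefficients.

\begin{thm}\label{t2}
Assume (A1)--(A3), $t\ge1$ and $n\ge C(p+q+t)$. Let the estimator $\hat\eta$ in Step 4 satisfy $\Pr(\|\hat\eta-\eta^*\|>\Delta)\le e^{-t}$ for a number $0<\Delta\le c$. Then, with probability at least $1-5e^{-t}$,
\begin{align}
\|\hat\theta-\theta^*\|&\le C\sigma\Big(\frac{p+q+t}{n}\Big)^{1/k'}+CBe^{-c/\Delta^2},\label{th}\\
\big\|\hat\theta-\theta^*-\hat\Sigma^{-1}\PP_4W_{\hat\eta}^\dagger\psi_{\tau_*}(\epsilon)\big\|&\le C\sigma\,\frac{p+q+t}{n}+CBe^{-c/\Delta^2}.\label{bah}
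\end{align}
\end{thm}

The last term of each bound can be dropped when $\Delta\le c/\sqrt{\log n}$. For $k=2$, the deviation \eqref{th} is then sub-Gaussian and the Bahadur remainder \eqref{bah} is sub-exponential. By comparison, the refitting argument of \citet{MBR} for the root-$n$ rate needs the error of the plane to be below $n^{-1/2}$.

\subsection{Implementation}

The choices in Theorem~\ref{t1} depend on the unknown $B$. The method of \citet{Le} removes this dependence at the cost of a constant factor. For integers $j\ge0$, put
\[
b_j=2^{-j}\sigma,\quad \tau_j=C_1\sigma(\sigma/b_j)^{1/(k-1)},\quad n_j=\frac{nb_j}{\tau_j},\quad h_j=C_1\frac{(r+t+1)(n_j+q)}{n_j^2}.
\]
For $j$ in the finite set $\mathcal J=\{j:h_j\le1\}$, compute $\hat\eta_j=\hat\eta_{\tau_j,h_j}$. Let $\hat\jmath$ be the smallest $j\in\mathcal J$ such that $\|\hat\eta_j-\hat\eta_i\|\le2C_2h_i$ for all larger $i\in\mathcal J$, and set $\hat\eta=\hat\eta_{\hat\jmath}$.

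\begin{thm}\label{t3}
Assume (A1)--(A3), $t\ge1$ and $n\ge C(p+q)$, and define $N$ and $\rho$ by \eqref{rate}. With probability at least $1-e^{-t}$,
\begin{equation}\label{main}
\|\hat\eta-\eta^*\|+P|s_{\hat\eta}-s^*|\le C\min\left\{1,\ \frac{r+t}{N}+\frac{q(r+t)}{N^2}\right\}.
\end{equation}
If also $\rho(N)\le c$, then Theorem~\ref{t2} applies to $\hat\eta$ with $\Delta=C\rho(N)$.
\end{thm}

The second term on the left of \eqref{main} is the probability of misclassifying a new subject. To compare with \eqref{old}, take $k=2$ and $B\asymp\sigma$, so that $\rho(N)\asymp(r+t)/n$. The ratio of \eqref{main} to the second bound in \eqref{old} is at most of order $\{(r+t)/(nh_0)\}^{1/2}$, which vanishes whenever $t=o(nh_0)$. For larger $t$, the next section shows that \eqref{main} remains the best possible bound under (A1)--(A3). Since $e^{-c/\Delta^2}\le C\Delta^{1/2}$, the bound \eqref{th} is never of larger order than the first bound in \eqref{old}.

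\section{Minimax lower bounds}\label{s3}

For $0<b\le\sigma/4$, let $\mathcal P(b)$ be the set of laws that satisfy \eqref{model}, (A1)--(A3) and $b\le\|\beta^*\|\le4b$. Put $N_b=n(b/\sigma)^{k'}$.

\begin{thm}\label{t4}
There are absolute constants $K_0,c>0$ such that the following holds for $K\ge K_0$ and $t\ge3$. For any estimators, each of the events
\begin{align*}
\|\hat\eta-\eta^*\|&\ge c\min\{1,\rho(N_b)\},\\
\|\hat\alpha-\alpha^*\|&\ge c\min\big[\sigma,\ \sigma\{(p+t)/n\}^{1/k'}\big],\\
\|\hat\beta-\beta^*\|&\ge c\min\big[b,\ \sigma\{(q+t)/n\}^{1/k'}\big]
\end{align*}
has probability greater than $e^{-t}$ under some law in $\mathcal P(b)$. If $k=2$ and $q\le n$, the first assertion holds even when $\epsilon$ is Gaussian and independent of the covariates.
\end{thm}

Thus the single estimator of Theorem~\ref{t3} is minimax, up to constants, over every class $\mathcal P(b)$. The first term of \eqref{th} is minimax when $q+t\le N_b$.

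The theorems also separate the two learning tasks. If $r+\sqrt{qr}\ll N_b\le q$, the classifier is learned consistently. Yet the third lower bound is then of order $b$, so $\beta^*$ cannot be estimated with vanishing relative error. For example, take $k=2$, $\sigma=1$, $b^2=n^{-1/8}$, $r\asymp n^{1/2}$, and $p=q$ equal to a small constant multiple of $n$. The minimax error of the plane is then of order $n^{-1/4}$.

\section{Conclusion}\label{s4}

For $n\gtrsim p+q$, the minimax rate of subgroup-classifier learning depends on the error moments and the signal strength only through the effective sample size $N$. Baseline variables do not affect the rate, and grouping difference variables affect it only when they outnumber $N$.

The procedure uses exhaustive searches and known bounds $K$ and $\sigma$, so the results are statistical and make no claim of computational efficiency. The regime in which $q$ exceeds a constant fraction of $n$ remains open. So does the question of whether the exponential term in \eqref{th} is necessary.

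\section*{Supplementary Material}

Appendix A contains the auxiliary lemmas, Appendix B proves Theorems~\ref{t1}--\ref{t3}, and Appendix C proves Theorem~\ref{t4}.

\appendix
\section{Auxiliary lemmas}

Let $\PP$ be the empirical measure of $m$ independent copies. Four standard facts are used; see \citet[Theorem 2.10]{BLM} and \citet[Chapters 4, 6 and 8]{Ve}.
\begin{enumerate}[(F1)]
\item If $\E|x|^j\le j!\,\pi a^j$ for all integers $j\ge2$, Bernstein's inequality gives
\[
\Pr\{(\PP-P)x\ge z\}\le\exp\{-cmz^2/(\pi a^2+az)\},\qquad z>0.
\]
If all unit projections of $x\in\R^d$ satisfy this moment condition and $\|\E x\|\le\pi a$, a $1/2$-net gives $\|\PP x\|\le Ca\{\pi+(d+t)/m\}$ with probability at least $1-e^{-t}$.
\item If $W\in\R^d$ and $\|W\|_{\psi_2}\le C$, then $\|(\PP-P)WW\T\|\le C\{\sqrt{(d+t)/m}+(d+t)/m\}$ with probability at least $1-2e^{-t}$.
\item Suppose also that $PWW\T\succeq\lambda I$ and $m\ge Cd$. The Paley--Zygmund and Vapnik--Chervonenkis inequalities give a constant $c_0>0$ for which the following event $\mathcal E$ has probability at least $1-e^{-cm}$: every unit $v$ satisfies $|v\T W_i|\ge c_0$ for at least $2c_0m$ indices. On $\mathcal E$, $\sum_{i\notin S}W_iW_i\T\succeq c_0^3mI$ whenever $|S|\le c_0m$.
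\item For fixed vectors $x_i$, independent random signs $\iota_i$ and $\ell\ge2$,
\[
\Big(\E\Big\|\sum_i\iota_ix_i\Big\|^\ell\Big)^{2/\ell}\le C\Phi\Big(\sum_ix_ix_i\T\Big),\qquad \Phi(\Gamma)=\tr(\Gamma)+\ell\|\Gamma\| .
\]
\end{enumerate}
Assumptions (A1)--(A3) hold throughout Appendices A and B. Define
\[
R(\eta)=\min_\theta P(W_{\eta^*}\T\theta^*-W_\eta\T\theta)^2 .
\]

\begin{lem}\label{l1}
Let $\eta,\eta'\in\R^{r-1}$ and $\Delta=\|\eta-\eta^*\|$.
\begin{enumerate}[(a)]
\item For any $\varphi(V)\ge0$, $P(\varphi|s_\eta-s_{\eta'}|)\le C\|\varphi\|_2\|\eta-\eta'\|$.
\item If $\eta\in\Theta$, then $cB^2\Delta\le R(\eta)\le P\{(Z\T\beta^*)^2|s_\eta-s^*|\}\le CB^2\Delta$.
\item There is a constant $\lambda>0$ such that $\Sigma_\eta\succeq PW_\eta^\dagger(W_\eta^\dagger)\T\succeq3\lambda I$ whenever $\Delta\le c$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Given $V$, the two classifiers differ on an interval of $\bar\omega$ of length $|U_2\T(\eta-\eta')|$. Use $f\le K$ and the Cauchy--Schwarz inequality.

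(b) For unit vectors $v_2,v_3$, let $\varphi=f_0(Z\T v_2)^2$, $T=|U_2\T v_3|$ and $\bar T=\min\{T,1/(2K^2)\}$. By (A1), (A3) and $f_0\le K$,
\[
K^{-2}\le\{P(\varphi T^2)\}^2\le P(\varphi\bar T)\,P\{\varphi(T^3+2K^2T^4)\}\le CP(\varphi\bar T).
\]
Hence $P(\varphi\bar T)\ge c$ and $P\varphi\ge c$. For $\Delta>0$, take $v_2=\beta^*/B$ and $v_3=(\eta-\eta^*)/\Delta$. Since $\Delta\le2K$, we have $\Delta\bar T\le1/K$. Given $V$, the classifier $s_\eta$ is constant on $|\bar\omega|<\Delta\bar T$. On the two halves of this interval, $W_{\eta^*}\T\theta^*-W_\eta\T\theta$ therefore takes two values that differ by $Z\T\beta^*$. As $x^2+(x+z)^2\ge z^2/2$, it follows that $R(\eta)\ge B^2\Delta P(\varphi\bar T)/2$. The other two inequalities follow by taking $\theta=\theta^*$ and from (a).

(c) Let $v=(v_1\T,v_2\T)\T$ be a unit vector. By $x^2+(x+z)^2\ge(x^2+z^2)/3$, (A3) and the bound $P\varphi\ge c$,
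\[
P\big[(v\T W_{\eta^*})^2\one\{|\bar\omega|\ge1/(2K)\}\big]\ge\frac1{2K}P\big[f_0\{(X\T v_1)^2+(X\T v_1+Z\T v_2)^2\}\big]\ge4\lambda
\]
for a constant $\lambda>0$. The event
\begin{equation}\label{F}
F_\eta=\{|U_2\T(\eta-\eta^*)|\ge1/(4K)\}
\end{equation}
has probability at most $2e^{-c/\Delta^2}$. Outside it, $W_\eta^\dagger=W_{\eta^*}$ whenever $|\bar\omega|\ge1/(2K)$. Thus $P(v\T W_\eta^\dagger)^2\ge4\lambda-Ce^{-c/\Delta^2}$.
\end{proof}

\begin{lem}\label{l2}
If $C_0$ is a large enough constant and $m\ge Cp$, then $\|\check\alpha-\alpha^*\|\le C\sigma$ with probability at least $1-2e^{-cm}$.
\end{lem}

\begin{proof}
By Lemma~\ref{l1}(c), (F3) applies to $X$. Since $\E|y-X\T\alpha^*|\le C\sigma$, choose $C_0$ so that $\Pr(|y-X\T\alpha^*|>C_0\sigma)\le c_0/4$. By Hoeffding's inequality, with probability at least $1-e^{-cm}$, at most $c_0m/2$ absolute residuals at $\alpha^*$ exceed $C_0\sigma$. The same is then true at $\check\alpha$. On $\mathcal E$, some observation therefore has both absolute residuals at most $C_0\sigma$ and $|X_i\T(\check\alpha-\alpha^*)|\ge c_0\|\check\alpha-\alpha^*\|$. Hence $\|\check\alpha-\alpha^*\|\le2C_0\sigma/c_0$.
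\end{proof}

From now on, condition on a realization of fold 0 for which the conclusion of Lemma~\ref{l2} holds, and let $\tau\ge\sigma$. Put
\begin{gather*}
\theta^\circ=\theta^*-(\check\alpha\T,0\T)\T,\qquad \mu=W_{\eta^*}\T\theta^\circ,\qquad \nu=\sigma^k/\tau^{k-1},\\
M=\varsigma(V)+|X\T(\alpha^*-\check\alpha)|+|Z\T\beta^*|,\qquad G=M^k/\tau^{k-1}.
\end{gather*}
The variables $M$ and $G$ are functions of $V$, with $\|M\|_{\psi_2}\le C\sigma$ and $\|G\|_4\le C\nu$. Also $\sigma^2\le\tau\nu$. Decompose
\[
\tilde y=\mu+\delta+\xi,\qquad \delta=\E(\tilde y\mid U_1,V)-\mu .
\]
Then $\xi$ is conditionally centered. We have $\E(|\mu+\epsilon|^k\mid U_1,V)\le M^k$, $|\psi_\tau(x)-x|\le|x|\one(|x|>\tau)$ and $\psi_\tau(x)^2\le\tau^{2-k}|x|^k$. Therefore
\begin{equation}\label{clip}
|\delta|\le\min(M,G),\qquad |\xi|\le2\tau,\qquad \E(\xi^2\mid U_1,V)\le\E(\tilde y^2\mid U_1,V)\le\tau G .
\end{equation}

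\begin{lem}\label{l3}
Let $W=W_\eta$ with $\Sigma_\eta\succeq\lambda I$, let $m\ge Cd$, and put $\zeta=(\PP WW\T)^{-1}\PP W\xi$. For any fixed $d'\times d$ matrix $L$ and any $\ell\ge2$, with probability at least $1-e^{-\ell}-e^{-cm}$,
\[
\|L\zeta\|\le C\|L\|\,\frac{\tau}{m}\sqrt{(d'+\ell)(m\nu/\tau+\ell)} .
\]
\end{lem}

\begin{proof}
Assume $\|L\|=1$, and let $w_i=L(\sum_jW_jW_j\T)^{-1}W_i$, so that $L\zeta=\sum_iw_i\xi_i$. The $w_i$ and the event $\mathcal E$ of (F3) depend only on the covariates. Conditional symmetrization and (F4) give
\[
\big\|\one_{\mathcal E}\|L\zeta\|\big\|_\ell^2\le C\Big\|\one_{\mathcal E}\Phi\Big(\sum_i\xi_i^2w_iw_i\T\Big)\Big\|_{\ell/2}.
\]

The weights $\xi_i^2$ are now replaced by a random set, which can be left out of the Gram matrix. With independent uniform variables $\Upsilon_i$ on $[0,1]$, let
\[
J_i=\one\{\Upsilon_i\le\xi_i^2/(4\tau^2)+\nu/\tau\},\qquad S=\{i:J_i=1\},\qquad \Gamma_S=\sum_{i\in S}w_iw_i\T .
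\]
Given the data, $J_i$ has mean at least $\xi_i^2/(4\tau^2)$. The function $\Phi$ is convex and increasing on positive semidefinite matrices, so Jensen's inequality gives
\begin{equation}\label{jen}
\big\|\one_{\mathcal E}\|L\zeta\|\big\|_\ell^2\le C\tau^2\|\one_{\mathcal E}\Phi(\Gamma_S)\|_{\ell/2}.
\end{equation}

By \eqref{clip}, $\Pr(J=1\mid U_1,V)\le(G+\nu)/\tau$ and $\nu/\tau\le\Pr(J=1)\le C\nu/\tau$. The law of the covariates given $J=1$ thus has density at most $1+G/\nu$ relative to their original law. This density is bounded in $L^2$, so by Cauchy--Schwarz $W$ has $\psi_2$ norm at most $C$ given $J=1$. Given $S$, the $W_i$ are independent, and those with $i\in S$ have this conditional law.

Let $A_1=\sum_{i\in S}W_iW_i\T$ and $A_2=\sum_{i\notin S}W_iW_i\T$. Put $T=mLA_2^{-1}$ if $A_2\succeq c_0^3mI$, and $T=0$ otherwise. For positive definite $A_2$,
\[
(A_1+A_2)^{-1}A_1(A_1+A_2)^{-1}\preceq A_2^{-1}A_1A_2^{-1},
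\]
because $(I+D)^{-1}D(I+D)^{-1}\preceq D$ for $D=A_2^{-1/2}A_1A_2^{-1/2}$. On $\mathcal E\cap\{|S|\le c_0m\}$, it follows that
\[
m^2\Gamma_S\preceq\Gamma':=\sum_{i\in S}(TW_i)(TW_i)\T .
\]
Condition on $S$ and on the $W_i$ with $i\notin S$. Then $T$ is fixed and $\|T\|\le C$, so (F2) in dimension $d'$ bounds the conditional $L^{\ell/2}$ norm of $\|\Gamma'\|$ by $C(|S|+d'+\ell)$. The rank of $\Gamma'$ is at most $\min(|S|,d')$. Hence the conditional $L^{\ell/2}$ norm of $\Phi(\Gamma')$ is at most
\[
C\{\min(|S|,d')+\ell\}(|S|+d'+\ell)\le C(d'+\ell)(|S|+\ell).
\]
On $\mathcal E\cap\{|S|>c_0m\}$, we have $m^2\Gamma_S\preceq m^2L(A_1+A_2)^{-1}L\T\preceq C|S|I$, so $m^2\Phi(\Gamma_S)$ obeys the same bound.

Finally, $|S|$ is binomial with mean at most $Cm\nu/\tau$, so its $L^{\ell/2}$ norm is at most $C(m\nu/\tau+\ell)$. Substitute these bounds in \eqref{jen} and apply Markov's inequality to the $\ell$th moment.
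\end{proof}

For the last lemma, let $\kappa\in(0,1)$ be small and put
\[
\bar N=mB/\tau,\qquad H=\bar N^2/(\bar N+q),\qquad \ell=\kappa^2H,
\]
so that $H\le\bar N\le m$. Suppose that
\begin{equation}\label{small}
d\le\kappa^2m,\qquad \nu\le\kappa B,\qquad \ell\ge2 .
\end{equation}
In the rest of this appendix and in the proof of Theorem~\ref{t1}, unnumbered constants do not depend on $\kappa$. For small $\kappa$, $e^{-cm}\le e^{-\ell}$.

When $\eta\in\Theta$ and $\Sigma_\eta\succeq\lambda I$, define $\theta_\eta=\Sigma_\eta^{-1}PW_\eta\mu$, with last $q$ coordinates $\beta_\eta$. Since $\mu=W_\eta\T\theta^\circ+Z\T\beta^*(s^*-s_\eta)$, Lemma~\ref{l1}(a) gives
\begin{equation}\label{proj}
\|\theta_\eta-\theta^\circ\|\le CB\|\eta-\eta^*\|,\qquad \|\beta_\eta\|\le CB,\qquad\|\theta_\eta\|\le C\sigma .
\end{equation}

\begin{lem}\label{l4}
Assume \eqref{small}. Fix such an $\eta$, a vector $x\in\R^q$ and a $q\times d$ matrix $A$. With probability at least $1-Ce^{-\ell}$,
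\begin{gather}
\big|\hat\beta_{1,\eta}\T\{x+A(\hat\theta_{2,\eta}-\theta_\eta)\}-\beta_\eta\T x\big|\le C\kappa B(\|x\|+B\|A\|),\label{bil}\\
\|\hat\beta_{1,\eta}\|^2\le CB^2\bar N/H,\qquad \|\hat\theta_{2,\eta}\|^2\le C\tau B.\label{nor}
\end{gather}
\end{lem}

\begin{proof}
Each probabilistic bound below fails with probability at most $Ce^{-\ell}$. Let $u=\mu-W_\eta\T\theta_\eta$. Then $PW_\eta u=0$, and $\|u\|_{\psi_2}\le CB$ by \eqref{proj}. Write $\hat\theta_{j,\eta}-\theta_\eta=\chi_j+\zeta_j$, where
\[
\chi_j=\hat\Sigma_{j,\eta}^{-1}\PP_jW_\eta(u+\delta),\qquad \zeta_j=\hat\Sigma_{j,\eta}^{-1}\PP_jW_\eta\xi .
\]
By (F2) applied to $(W_\eta\T,u/B)\T$, we have $\hat\Sigma_{j,\eta}\succeq\lambda I/2$ and $\|\PP_jW_\eta u\|\le C\kappa B$. For $a=c/\sigma^2$ with $c$ small, \eqref{clip} gives $Pe^{a\delta^2}\le1+aP(G^2e^{aM^2})\le1+Ca\nu^2$. By Chernoff's bound and $\sigma^2\le\tau B$,
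\[
\PP_j\delta^2\le C(\nu^2+\sigma^2\ell/m)\le C\kappa^2B^2 .
\]
Least squares is a projection, so $\|\hat\Sigma_{j,\eta}^{-1}\PP_jW_\eta\delta\|^2\le(2/\lambda)\PP_j\delta^2$. Hence $\|\chi_j\|\le C\kappa B$.

Lemma~\ref{l3} gives $\|L\zeta_j\|\le CB\|L\|\{(d'+\ell)/\bar N\}^{1/2}$. For $d'=1$, $q$ and $d$, respectively, this is at most
\begin{equation}\label{three}
C\kappa B\|L\|\sqrt{H/\bar N},\qquad CB\|L\|\sqrt{\bar N/H},\qquad C\|L\|\sqrt{\tau B}.
\end{equation}
The last two bounds, together with \eqref{proj} and the bound on $\chi_j$, prove \eqref{nor}.

Let $\Pi$ select the last $q$ coordinates. The difference in \eqref{bil} equals
\[
(\Pi\chi_1)\T x+(\beta_\eta+\Pi\chi_1)\T A(\chi_2+\zeta_2)+(\Pi\zeta_1)\T\{x+A(\chi_2+\zeta_2)\}.
\]
The first term is at most $C\kappa B\|x\|$ in absolute value. For the second, condition on fold 1 and apply the first bound in \eqref{three} to $\zeta_2$; this gives $C\kappa B^2\|A\|$. In the third, the vector in braces has norm at most $C(\|x\|+B\|A\|)\sqrt{\bar N/H}$ by the second bound in \eqref{three}. Conditioning on fold 2 and applying the first bound to $\zeta_1$ completes the proof.
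\end{proof}

\section{Proofs of Theorems \ref{t1}--\ref{t3}}

\begin{proof}[Proof of Theorem \ref{t1}]
The constant $\kappa$ is chosen small first, and $C_1$ is then chosen large. The hypotheses give $\tau\ge\sigma$, $\nu\le B/C_1^{k-1}$ and $hH\ge C_1(r+t)/100$. Hence \eqref{small} holds for large $C_1$.

A ball of radius $a$ contains at most $(1+2a/h)^r\le e^{2ar/h}$ points of $\cN_h$. Thus $|\cN_\kappa||\cN_h|\le\exp\{4Kr/(\kappa h)\}$, and for large $C_1$,
\begin{equation}\label{union}
C|\cN_\kappa||\cN_h|e^{-\ell}\le e^{-t}/2 .
\end{equation}
The next two paragraphs use Lemma~\ref{l2}, (F2) and Lemma~\ref{l4} a bounded number of times for each pair in $\cN_\kappa\times\cN_h$, with $x$ and $A$ depending only on that pair and on fold 0. By \eqref{union}, all their conclusions hold together with probability at least $1-e^{-t}/2$.

\medskip\noindent{\it The pilot.} By (F2), $\|\hat\Sigma_{0,\eta}-\Sigma_\eta\|\le C\kappa\le\lambda$ on $\cN_\kappa$. So $\Sigma_\eta\succeq\lambda I$ on $\cM$. By Lemma~\ref{l1}(c), $\cM$ contains a point within $\kappa$ of $\eta^*$. For $\eta\in\cM$, let $\Omega_\eta$ be the Schur complement of the $X$ block of $\Sigma_\eta$. Schur complementation is Lipschitz on matrices with spectrum in $[\lambda,C]$, so $\|\hat\Omega_\eta-\Omega_\eta\|\le C\kappa$. Inequality \eqref{bil} with $x=\hat\Omega_\eta\beta_\eta$ and $A=\hat\Omega_\eta\Pi$ now gives
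\[
|\hat\beta_{1,\eta}\T\hat\Omega_\eta\hat\beta_{2,\eta}-\beta_\eta\T\Omega_\eta\beta_\eta|\le C\kappa B^2 .
\]
By orthogonal projection, $\beta_\eta\T\Omega_\eta\beta_\eta=\min_\alpha P(\mu-X\T\alpha)^2-R(\eta)$. The definition of $\tilde\eta$ and Lemma~\ref{l1}(b) yield $R(\tilde\eta)\le C\kappa B^2$. Therefore, by Lemma~\ref{l1}(b) and \eqref{proj},
\begin{equation}\label{pilot}
\|\tilde\eta-\eta^*\|\le C\kappa,\qquad\|\theta_{\tilde\eta}-\theta^\circ\|\le C\kappa B .
\end{equation}

\noindent{\it The drift.} For $\eta\in\cN_h$, put $\Delta=\|\eta-\eta^*\|$ and $\mathcal D(\eta)=P\{g(s_\eta-s^*)\}$. Apply Lemma~\ref{l4} at every $\eta'\in\cM$, with
\[
A=-P\{Z\bar W\T(s_\eta-s^*)\},\qquad x=P\{Z(\tilde y-\bar W\T\theta_{\eta'})(s_\eta-s^*)\}.
\]
At $\eta'=\tilde\eta$, the first product in \eqref{bil} is exactly $\mathcal D(\eta)$. We have $\mu-\bar W\T\theta^\circ=Z\T\beta^*(s^*-1/2)$ and $(s^*-1/2)(s_\eta-s^*)=-|s_\eta-s^*|/2$. Hence
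\[
x=-\tfrac12P(ZZ\T|s_\eta-s^*|)\beta^*+P\{Z\delta(s_\eta-s^*)\}+A(\theta_{\tilde\eta}-\theta^\circ).
\]
By Lemma~\ref{l1}(a), $\|A\|\le C\Delta$ and the first term has norm at most $CB\Delta$. By \eqref{clip}, \eqref{small} and \eqref{pilot}, the other two have norm at most $C\kappa B\Delta$. Since $\|\beta_{\tilde\eta}-\beta^*\|\le C\kappa B$, it follows that
\[
\big|\mathcal D(\eta)+\tfrac12P\{(Z\T\beta^*)^2|s_\eta-s^*|\}\big|\le C\kappa B^2\Delta .
\]
For small $\kappa$, Lemma~\ref{l1}(b) gives $-CB^2\Delta\le\mathcal D(\eta)\le-cB^2\Delta$ throughout $\cN_h$. Fix $\eta^0\in\cN_h$ within $h$ of $\eta^*$. For a large enough constant $C_2$,
\begin{equation}\label{drift}
P\{g(s_\eta-s_{\eta^0})\}\le-cB^2\Delta\qquad\text{whenever }\eta\in\cN_h,\ \Delta>C_2h .
\end{equation}

\noindent{\it The fluctuation.} Condition on folds 0--2, on the event just described. For integers $j\ge2$, \eqref{clip} gives
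\[
\E(|g|^j\mid U_1,V)\le2^j|Z\T\hat\beta_{1,\tilde\eta}|^j\big(\tau^{j-1}G+|\bar W\T\hat\theta_{2,\tilde\eta}|^j\big).
\]
The right side is a function of $V$. By (A1), \eqref{nor} and $(\tau B)^{j/2}\le\tau^{j-1}B$, its $L^2$ norm is at most $j!\,(CB\sqrt{\bar N/H})^j\tau^{j-1}B$. For $\eta$ as in \eqref{drift}, we have $\|\eta-\eta^0\|\le2\Delta$. Lemma~\ref{l1}(a) therefore shows that $g(s_\eta-s_{\eta^0})$ satisfies the condition of (F1) with
\[
a=CB\tau\sqrt{\bar N/H},\qquad\pi=\Delta B/\tau .
\]
For $z=cB^2\Delta$, we have $\pi a^2+az\le C\Delta B^3\tau\bar N/H$. Thus \eqref{drift} and (F1) give
\[
\Pr\big[\PP_3\{g(s_\eta-s_{\eta^0})\}\ge0\big]\le e^{-cH\Delta}.
\]
The event on the left occurs if $\hat\eta_{\tau,h}=\eta$. Sum over the shells $2^iC_2h<\Delta\le2^{i+1}C_2h$. The conditional probability that $\|\hat\eta_{\tau,h}-\eta^*\|>C_2h$ is at most
\[
\sum_{i\ge0}\exp\{2^iC_2(4r-chH)\}\le e^{-t}/2
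\]
for large $C_1$. Together with \eqref{union}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Condition on folds 0--3, on the event that $\|\hat\eta-\eta^*\|\le\Delta$ and the conclusion of Lemma~\ref{l2} holds. Write $W^\dagger=W_{\hat\eta}^\dagger$, $\psi=\psi_{\tau_*}$ and $\pi_*=(\sigma/\tau_*)^k=(d+t)/m$. By Lemma~\ref{l1}(c) and (F2), $\hat\Sigma\succeq\lambda I$ with probability at least $1-2e^{-cm}$. Moreover,
\[
\hat\theta-\theta^*=\hat\Sigma^{-1}\PP_4W^\dagger(x_1+x_2+x_3),
\]
where $x_1=\psi(\epsilon)$, $x_2=\psi(\mu+\epsilon)-\psi(\epsilon)-\mu$ and $x_3=Z\T\beta^*(s^*-s_{\hat\eta})$. The vector form of (F1) is applied to each term.

Given the covariates, the mean of $x_1$ is at most $\tau_*^{1-k}M^k$ in absolute value, and its $j$th absolute moment is at most $\tau_*^{j-k}M^k$ for $j\ge2$. So (F1) applies to $W^\dagger x_1$ with $(a,\pi)=(C\tau_*,\pi_*)$.

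Since $\psi$ is nondecreasing and $1$-Lipschitz, $|x_2|\le|\mu|\one(|\mu|+|\epsilon|>\tau_*)$. By Markov's inequality, its $j$th conditional absolute moment is at most $M^{j+k}/\tau_*^k$ for $j\ge1$. So (F1) applies to $W^\dagger x_2$ with $(a,\pi)=(C\sigma,\pi_*)$.

The vector $W^\dagger x_3$ vanishes outside the event $F_{\hat\eta}$ of \eqref{F}. By H\"older's inequality, (F1) applies to it with $(a,\pi)=(CB,e^{-c/\Delta^2})$.

With probability at least $1-3e^{-t}$, the three averages thus have norms at most $C\tau_*\pi_*=C\sigma\pi_*^{1/k'}$, $C\sigma\pi_*$ and $CB(e^{-c/\Delta^2}+\pi_*)$. Since $B\le\sigma$ and $\pi_*\le1$, both claims follow. The total failure probability is at most $4e^{-t}+4e^{-cm}\le5e^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Let $j^*$ be the smallest $j$ with $b_j\le B$. Then $b_{j^*}>B/2$, so $n_{j^*}\ge2^{-k'}N/C_1$ and $h_{j^*}\le C\rho(N)$. Because $\|\hat\eta-\eta^*\|\le2K$ always holds, it suffices to treat the case $j^*\in\mathcal J$.

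For $j=j^*+i\in\mathcal J$ with $i\ge0$, we have $N_{\tau_j}\ge2^in_j$, and hence
\[
C_1\{r+2^i(t+1)\}(N_{\tau_j}+q)/N_{\tau_j}^2\le h_j .
\]
Theorem~\ref{t1} thus applies to $\hat\eta_j$ with $2^i(t+1)$ in place of $t$. Since $\sum_{i\ge0}e^{-2^i(t+1)}\le e^{-t}$, with probability at least $1-e^{-t}$ all these $j$ satisfy $\|\hat\eta_j-\eta^*\|\le C_2h_j$. The $h_j$ increase, so on this event $j^*$ meets the selection rule. Then $\hat\jmath\le j^*$ and $\|\hat\eta-\eta^*\|\le3C_2h_{j^*}$. Lemma~\ref{l1}(a) bounds $P|s_{\hat\eta}-s^*|$, which proves \eqref{main}.

Finally, $t\le N\rho(N)\le n\rho(N)$. So $\rho(N)\le c$ ensures the sample size condition of Theorem~\ref{t2}.
\end{proof}

\section{Proof of Theorem \ref{t4}}

The constructions put all the information in rare large responses, as in lower bounds for heavy-tailed means \citep{DLLO}. The direction of the difference is hidden by a Gaussian prior, as in \citet{Nd}. Write KL for the Kullback--Leibler divergence.

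\begin{lem}\label{l5}
Let $t\ge3$. Suppose that the laws $Q_v$, indexed by $v\in\R^j$ with $\|v\|\le\Delta$, have pairwise KL at most $(j+t)/8$. Then every estimator satisfies $Q_v(\|\hat v-v\|\ge\Delta/16)\ge2e^{-t}$ for some $v$.
\end{lem}

\begin{proof}
If $j\le t$, take two antipodal points. Any test between them has maximal error at least $e^{-\mathrm{KL}}/4\ge e^{-t/4}/4\ge2e^{-t}$ \citep[Theorem 2.2]{Ts}. If $j>t$, take $8^j$ points at mutual distance at least $\Delta/8$. By Fano's inequality, the maximal error is at least $1-(j/4+\log2)/(j\log8)\ge1/2$.
\end{proof}

\noindent{\it The design.} Let $X$ and $Z$ have independent random signs as coordinates, let $(U_1,U_2)$ be standard Gaussian, and let all of these be independent. Let $\xi$ be standard Gaussian and $J$ be Bernoulli$(\pi)$, independent of each other and of the covariates. Only $\|\eta\|\le1$ is used.

With $\phi$ the standard Gaussian density, (A1) and (A3) hold for a large absolute $K$ and $f_0=\phi(3)\one(|U_2\T\eta|\le2)$. Indeed, Cauchy--Schwarz gives $P\{(U_2\T v)^2\one(|U_2\T\eta|>2)\}\le1/2$ for unit $v$. Also $P|s_\eta-s_{\eta'}|\le\|\eta-\eta'\|$. Divergences are computed as if the $J_i$ were observed, which can only increase them.

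\medskip\noindent{\it The term $(r+t)/N_b$.} Let $\alpha^*=0$ and $\pi=(b/\sigma)^{k'}$, so that $n\pi=N_b$. Consider
\begin{equation}\label{hard}
y=J(Z\T\beta s_\eta+a\xi)/\pi,
\end{equation}
where $a\in[b,3b]$ may depend on the covariates. The conditional mean of $y$ is $Z\T\beta s_\eta$. Since $\pi^{1/k-1}=\sigma/b$, the error has conditional $L^k$ norm at most $(\sigma/b)(2|Z\T\beta|+3b)$. The law thus belongs to $\mathcal P(b)$ when $b\le\|\beta\|\le4b$.

Fix $\beta$ with $\|\beta\|=b$, take $a=b$, and let $\|\eta\|\le\Delta$. The pairwise KL of the samples is
\[
n\pi\,P\{(Z\T\beta)^2|s_\eta-s_{\eta'}|\}/(2b^2)\le N_b\Delta .
\]
Lemma~\ref{l5} applies with $\Delta=\min\{1,(r-1+t)/(8N_b)\}$.

Let $C'$ be a large absolute constant. If $q<C't$, this already proves the first assertion. Indeed, either $t>N_b$ and $\Delta\ge1/8$, or $q<C'N_b$ and $\rho(N_b)\le(1+C')(r+t)/N_b$.

\medskip\noindent{\it The term $q(r+t)/N_b^2$.} Let $q\ge C't$. In \eqref{hard}, take $a^2=b^2(9-4s_\eta)$, and draw one centered Gaussian $\beta$ with covariance $4b^2I/q$ for the whole sample. Call the resulting mixture $Q_\eta$. Given the covariates and the $J_i$, the vector $(\pi y_i/b)_{i:J_i=1}$ is centered Gaussian with a covariance $\Gamma_\eta\succeq I$. Its diagonal entries equal $9$ for every $\eta$, and its off-diagonal entries are $4s_{\eta,i}s_{\eta,j}Z_i\T Z_j/q$.

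For centered Gaussian laws with covariances $\Gamma,\Gamma'\succeq I$, the sum of the two divergences is
\[
\tfrac12\tr\{\Gamma^{-1}(\Gamma-\Gamma')\Gamma'^{-1}(\Gamma-\Gamma')\}\le\tfrac12\sum_{i,j}(\Gamma_{ij}-\Gamma_{ij}')^2 .
\]
For $i\ne j$ and $\|\eta\|,\|\eta'\|\le\Delta$, we have $\E(Z_i\T Z_j)^2=q$ and $\Pr(s_{\eta,i}s_{\eta,j}\ne s_{\eta',i}s_{\eta',j})\le4\Delta$. Hence
\[
\mathrm{KL}(Q_\eta,Q_{\eta'})\le\tfrac12(n\pi)^2\,\frac{16}{q}\,4\Delta=32N_b^2\Delta/q .
\]
Lemma~\ref{l5} applies with $\Delta=\min\{1,q(r-1+t)/(384N_b^2)\}$. The prior probability that $\|\beta\|\notin[b,4b]$ is at most $2e^{-cq}\le e^{-t}/2$. So some component of some $Q_\eta$ lies in $\mathcal P(b)$ and gives an error of at least $\Delta/16$ with probability greater than $e^{-t}$. Taking the larger of the two radii proves the first assertion.

\medskip\noindent{\it Gaussian errors.} For $k=2$, replace \eqref{hard} by $y=Z\T\beta s_\eta+\sigma\xi$. With $\beta$ fixed, the KL is again at most $N_b\Delta$. Under the prior, the off-diagonal entries of the covariance of $(y_i/\sigma)$ again contribute at most $32N_b^2\Delta/q$. The diagonal adds at most $16n(b/\sigma)^4\Delta$, which is at most $16N_b^2\Delta/q$ when $q\le n$. The same two radii therefore apply.

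\medskip\noindent{\it The coefficients.} Let $\eta^*=0$, and let $\theta_0$ stack $0$ and a vector $\beta_0$ of norm $2b$. Let $v$ range over the ball of radius $\Delta$ in the $\alpha$ coordinates, with $(j,b')=(p,\sigma)$, or in the $\beta$ coordinates, with $(j,b')=(q,b)$. Put
\[
\Delta=\min\big[b',\ \sigma\{(j+t)/(16n)\}^{1/k'}\big],\qquad\pi=(\Delta/\sigma)^{k'},
\]
and $y=W_{\eta^*}\T\theta_0+J(W_{\eta^*}\T v+\Delta\xi)/\pi$. As for \eqref{hard}, this law belongs to $\mathcal P(b)$, with $\theta^*=\theta_0+v$. The pairwise KL is at most $2n\pi\le(j+t)/8$. Lemma~\ref{l5} gives the last two assertions. \qed

\begin{thebibliography}{99}
\bibitem[Birg\'e(2006)]{Bi} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 273--325.

\bibitem[Boucheron et al.(2013)]{BLM} Boucheron, S., Lugosi, G., and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

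\bibitem[Cho and Li(2026)]{CL} Cho, H. and Li, H. (2026). Tail-robust change point detection and estimation in high-dimensional regression. arXiv:2612.22385.

\bibitem[Devroye et al.(2016)]{DLLO} Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. {\it Ann. Statist.}, 44, 2695--2725.

\bibitem[Fan et al.(2017)]{FSL} Fan, A., Song, R., and Lu, W. (2017). Change-plane analysis for subgroup detection and sample size calculation. {\it J. Amer. Statist. Assoc.}, 112, 769--778.

\bibitem[Fan et al.(2021)]{FWZ} Fan, J., Wang, W., and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. {\it Ann. Statist.}, 49, 1239--1266.

\bibitem[Kang et al.(2022)]{Kang} Kang, C., Cho, H., Song, R., Banerjee, M., Laber, E. B., and Kosorok, M. R. (2022). Inference for change-plane regression. arXiv:2206.06140.

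\bibitem[Lee et al.(2021)]{Lee} Lee, S., Liao, Y., Seo, M. H., and Shin, Y. (2021). Factor-driven two-regime regression. {\it Ann. Statist.}, 49, 1656--1678.

\bibitem[Lepskii(1992)]{Le} Lepskii, O. V. (1992). Asymptotically minimax adaptive estimation. I. {\it Theory Probab. Appl.}, 36, 682--697.

\bibitem[Li et al.(2021)]{Li} Li, J., Li, Y., Jin, B., and Kosorok, M. R. (2021). Multithreshold change plane model: estimation theory and applications in subgroup identification. {\it Stat. Med.}, 40, 3440--3459.

\bibitem[Liu et al.(2024)]{Liu} Liu, X., Huang, J., Zhou, Y., and Zhang, X. (2024). Robust subgroup-classifier learning and testing in change-plane regressions. arXiv:2408.14036.

\bibitem[Mukherjee et al.(2021)]{MBR} Mukherjee, D., Banerjee, M., and Ritov, Y. (2021). On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions. arXiv:2105.11591.

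\bibitem[Ndaoud(2022)]{Nd} Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. {\it Ann. Statist.}, 50, 2096--2126.

\bibitem[Rousseeuw(1984)]{Ro} Rousseeuw, P. J. (1984). Least median of squares regression. {\it J. Amer. Statist. Assoc.}, 79, 871--880.

\bibitem[Seo and Linton(2007)]{SL} Seo, M. H. and Linton, O. (2007). A smoothed least squares estimator for threshold regression models. {\it J. Econometrics}, 141, 704--735.

\bibitem[Sun et al.(2020)]{SZF} Sun, Q., Zhou, W.-X., and Fan, J. (2020). Adaptive Huber regression. {\it J. Amer. Statist. Assoc.}, 115, 254--265.

\bibitem[Tsybakov(2009)]{Ts} Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vershynin(2018)]{Ve} Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang and Shao(2020)]{WS} Wang, R. and Shao, X. (2020). Dating the break in high-dimensional data. arXiv:2002.04115.
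\end{thebibliography}

\end{document}
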